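# Depth as a Width Bottleneck: The Rank and Geometry of Max-Margin Solutions with Many Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Depth biases the deep unconstrained features model (UFM) away from neural collapse and toward low rank. Garrod, Keating and Thrampoulidis (2026) showed that, as the depth $L$ tends to infinity with the number of classes $K$ fixed, the max-margin solution is a regular polygon. They assumed collapsed, positive semidefinite, equal-norm logits, and suggested that finite depth selects softmax codes of higher rank. We analyze the global optimum without these assumptions, when $K$ and $L$ are large and their relative size is arbitrary. The solution of a shallow network of suitable width always attains the optimal margin up to a factor $1-o(1)$. When $L$ is at least of order $\log K$, the optimal rank descends through every integer $r\ge2$, and we locate each transition to within $o(1)$ layers in terms of a packing constant. When $1\ll L\ll\log K$, every optimum has rank $(4+o(1))\log K/L$, and softmax codes are asymptotically optimal.

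## 1 Introduction

Classifiers trained past interpolation often arrange their class means as a regular simplex, a phenomenon called neural collapse (Papyan et al., 2020). The UFM explains this by optimizing the features freely together with the classifier (Mixon et al., 2022). With several linear layers above the features, however, solutions of lower rank can achieve a larger margin than the simplex.

Garrod et al. (2026, Theorem 3.2) identified the best such solution in one limit. They fix $K$ and let $L\to\infty$. Among logit matrices that are collapsed within classes, are positive semidefinite and have equal-norm features, the optimum is then the regular $K$-gon, which is the two-dimensional softmax code. Their experiments suggest that solutions of rank $r$ at finite depth behave like those of a shallow network of width $r$. They leave finite depth as an open problem.

Sending $L$ to infinity first forces the rank down to two, and so hides the competition between depth and class number. *Which rank is optimal for given $K$ and $L$? Is the optimum as good as, and no better than, the solution selected by a width bottleneck?*

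### 1.1 Contributions

We answer both questions asymptotically for large $K$ and $L$. The results cover every global minimizer and make no structural assumption.

**Margin: depth acts as a width bottleneck.** The optimal margin is asymptotically attained by the solution of a shallow UFM whose width matches the optimal rank (Theorem 3.1). Unit-norm softmax codes attain it in ranks two and three and in growing rank. In every other rank they come within an explicit constant.

**Rank: a staircase, then a $\log K/L$ law.** For $L\gtrsim\log K$ we determine the rank exactly, outside windows of vanishing length, and describe the limiting geometry (Theorem 3.2). For $1\ll L\ll\log K$ we determine the rank to leading order (Theorem 3.3). Rank always means algebraic rank, so the proofs must also exclude long tails of small singular values.

### 1.2 Related Work

Súkeník et al. (2024) showed that deep neural collapse can be suboptimal under weight decay. For regularized cross-entropy and fixed $K$, Garrod and Keating (2024) proved that at most two singular values remain non-negligible as $L\to\infty$. The closest work is Garrod et al. (2026). We use their formulation of the problem and its reduction to a Schatten quasi-norm.

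Jiang et al. (2024) introduced softmax codes and gave a lower bound of order $K^{-2/(r-1)}$ for their margin in dimension $r$. Alcala et al. (2026) classified them for $r+2\le K\le2r$. Lu and Steinerberger (2022) obtained the uniform distribution on the sphere in a many-class limit. These works prescribe the dimension and the norms, whereas here both are chosen by the optimization.

Several classical ideas enter the proofs:

- We parametrize a monotone set by its midpoints, following Minty (1962).
- We count points on a convex surface through the square root of its curvature, as in polytopal approximation (Schneider, 1981; Gruber, 1993).
- The planar packing argument in Lemma A.3 is that of Fejes Tóth (1953).
- Lemma A.1 is a matrix analogue of the lower bounds on nonzero entries in $\ell_p$ minimization (Chen et al., 2010).
- Lemma A.5 rests on the Blaschke–Santaló inequality. Its treatment of translations against a Gaussian weight is in the spirit of Fathi (2018).

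## 2 Background

**Deep UFM.** There are $K\ge3$ classes with $n$ samples each, and the width is $d\ge K$. The parameters are $W_L\in\mathbb R^{K\times d}$, $W_{L-1},\dots,W_1\in\mathbb R^{d\times d}$ and $H_1\in\mathbb R^{d\times nK}$. Let $z_{ic}$ be the column of $W_L\cdots W_1H_1$ for sample $i$ of class $c$. Once the loss is small, the limiting directions of cross-entropy gradient flow are those of KKT points (Lyu and Li, 2020) of

$$
\min\ \|H_1\|_F^2+\sum_{l=1}^L\|W_l\|_F^2\quad\text{s.t.}\quad (z_{ic})_c-(z_{ic})_{c'}\ge1\ \text{ for all } i \text{ and } c'\ne c. \tag{1}
$$

We study the global minimizers of (1).

**Reduction to logits.** With the weights fixed, the features of one class all solve the same strictly convex problem. Every global minimizer therefore has logits $Z\otimes1_n^\top$ with $Z\in\mathbb R^{K\times K}$. Call $Z$ *feasible* if $Z_{ii}-Z_{ji}\ge1$ for all $j\ne i$, and put

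$$
p=\frac2{L+1},\qquad \|Z\|_p=\Big(\sum_k\sigma_k(Z)^p\Big)^{1/p},\qquad \gamma_L(Z)=\frac1{\|Z\|_p}.
$$

The least objective in (1) among factorizations of a logit matrix $Y$ is $(L+1)\|Y\|_p^p$ (Shang et al., 2020, Corollary 3). So (1) amounts to maximizing $\gamma_L$ over feasible $Z$. We call the maximizers *optimal* and write $\gamma^*$ for the maximum. Up to the factor $n^{-1/2}$, it is the largest margin of a network with total squared norm $L+1$.

**Bottlenecks and softmax codes.** For $r\ge2$, let $Z_r^{\rm sh}$ be any solution of the shallow problem, with $L=1$ and width $r$. It minimizes the nuclear norm $\|\cdot\|_1$ over feasible matrices of rank at most $r$.

A softmax code is a family of unit vectors $w_1,\dots,w_K\in\mathbb R^r$ maximizing $\min_i\operatorname{dist}(w_i,\operatorname{conv}\{w_j\}_{j\ne i})$. Let $\rho_r$ be the maximum. There are unit vectors $h_i$ with $\langle h_i,w_i-w_j\rangle\ge\rho_r$ for $j\neq i$, so $(Z_r^{\rm sc})_{ji}=\langle w_j,h_i\rangle/\rho_r$ is feasible. We have

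$$
\|Z_r^{\rm sh}\|_1\le\|Z_r^{\rm sc}\|_1\le K/\rho_r,\qquad \|Y\|_p\le r^{(L-1)/2}\|Y\|_1\ \text{ if }\operatorname{rank}Y\le r. \tag{2}
$$

**Packing constants.** Let $\alpha_m$ be the largest number of points per unit volume in $\mathbb R^m$ at mutual distance at least $\sqrt2$. Thus $\alpha_1=1/\sqrt2$ and $\alpha_2=1/\sqrt3$. Because feature norms are free in (1), we also need a weighted version.

**Definition 2.1 (Weighted packing).** Points $x_i$ with weights $\lambda_i>0$ form a *weighted packing* if $|x_i-x_j|^2\ge1/\lambda_i+1/\lambda_j$ for $i\ne j$. Let $N_m(\ell)$ be the largest size of a weighted packing in $[0,\ell]^m$ whose weights have mean square at most one. Put $\theta_m=\limsup_{\ell\to\infty}N_m(\ell)/\ell^m$.

Lemma A.3 shows that $\alpha_m\le\theta_m\le(1+4/m)^{m/4}\alpha_m$, and that $\theta_m=\alpha_m$ for $m=1,2$.

## 3 The Global Optimum of the Deep UFM

We first compare depth with a width bottleneck and explain the trade-off behind the comparison. We then give finer results in the two regimes into which the problem divides. All statements are uniform in $n\geq1$ and $d\ge K$.

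### 3.1 Depth Acts as a Width Bottleneck

Put $\chi_2=\chi_3=1$, and $\chi_r=\sqrt{(r-1)/(r+3)}$ for $r\ge4$.

**Theorem 3.1.** For every $\varepsilon>0$ there is $N$ such that the following holds for all $K,L\ge N$. If $Z$ is optimal and has rank $R$, then some integer $r\ge2$ with $|r-R|\le\varepsilon R$ satisfies

$$
\gamma_L(Z_r^{\rm sh})\ge(1-\varepsilon)\gamma^*,\qquad \gamma_L(Z_r^{\rm sc})\ge(\chi_r-\varepsilon)\gamma^*. \tag{3}
$$

See App. A.1 for the proof. No relation between $K$ and $L$ is required. In particular, the theorem covers each fixed depth $L\ge N$ with arbitrarily many classes.

### 3.2 The Mechanism: Rank Competes with Packing

One can place $K$ unit vectors in $\mathbb R^r$ with margin of order $K^{-2/(r-1)}$, so extra dimensions help. Passing $r$ equal singular values through the layers costs a factor $r^{(L-1)/2}$, so extra dimensions also hurt. For large $r$ the two effects balance near

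$$
r_*=\frac{4\log K}{L+1}.
$$

This calculation only produces candidates. A competitor may be asymmetric, have unequal norms, or use many small singular values. Moreover, for small $p$ the objective behaves like the geometric mean of the singular values. A lower bound on the nuclear norm therefore does not control it, and we need bounds on a determinant instead.

### 3.3 Logarithmic Depth: A Staircase of Ranks

Let $\omega_m$ be the area of the unit sphere $S^m\subset\mathbb R^{m+1}$. Define $L_1=\infty$ and, for $r\ge2$,

$$
\epsilon_r=\Big(\frac{\theta_{r-1}\omega_{r-1}}K\Big)^{\frac2{r-1}},\qquad
L_r=1+\frac{2\log(\epsilon_{r+1}/\epsilon_r)}{\log(1+1/r)}=\frac{4\log K}{r(r-1)\log(1+1/r)}+O_r(1).
$$

For a compact SVD $Z=U\Sigma V^\top$ of rank $R$, let $u_i$ and $v_i$ be the rows of $\sqrt{K/R}\,U$ and $\sqrt{K/R}\,V$. These are the whitened classifiers and features, and each family has mean square norm one.

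**Theorem 3.2.** Let $K\to\infty$ with $\log K=O(L)$, and let $Z$ be optimal. Then its rank $R$ stays bounded, and the following hold.

1. *Rank.* $L_R-o(1)\le L\le L_{R-1}+o(1)$. Consequently, for fixed $r\ge2$ and $\eta>0$ and all large $K$, every optimum has rank exactly $r$ whenever $L_r+\eta\le L\le L_{r-1}-\eta$.
2. *Margin.* $\gamma^*=(1+o(1))R^{-(L-1)/2}\epsilon_R/K$, and (3) holds with $r=R$ and $\varepsilon=o(1)$.
3. *Geometry.* $\sigma_1/\sigma_R\to1$ and $\frac1K\sum_i\big|u_i-v_i/|v_i|\big|^2\to0$. Along any subsequence with constant $R$, the $u_i$ become uniformly distributed on $S^{R-1}$. If $R\in\{2,3\}$, then also $\frac1K\sum_i|u_i-v_i|^2\to0$.

App. A.2 contains the proof. To leading order, $L_2,L_3,L_4$ are approximately $4.93\log K$, $2.32\log K$ and $1.49\log K$. The transition between ranks three and two is fully explicit:

$$
L_2=1+2\log_{3/2}\frac{2K}{\sqrt3\,\pi}.
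$$

In ranks two and three, part 3 derives positive semidefiniteness and equal norms in the limit, and within-class collapse is exact. These are the three properties that Garrod et al. (2026) assumed.

### 3.4 Sublogarithmic Depth: Softmax Codes of Growing Dimension

**Theorem 3.3.** Let $L\to\infty$ with $L=o(\log K)$. Then every optimal $Z$ satisfies

$$
\operatorname{rank}Z=(1+o(1))\frac{4\log K}{L+1}.
$$

There are integers $r=(1+o(1))r_*$ for which both $\gamma_L(Z_r^{\rm sh})$ and $\gamma_L(Z_r^{\rm sc})$ equal $(1-o(1))\gamma^*$.

App. A.3 contains the proof. The optimal packing density in high dimension is unknown. The proof avoids this by obtaining the same unknown constant in the upper and lower bounds.

## 4 Conclusion

With many classes and many layers, the max-margin problem selects a rank governed by $\log K/L$. Its optimal margin is then asymptotically attained by a shallow solution of that width. The polygon is the last step of a staircase that passes through every dimension.

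**Limitations.** Both $K$ and $L$ must be large, and we give no convergence rates. We do not identify the exact optimum for a fixed $K$, or at small depths such as $L=2$. Our comparisons concern margins and limiting geometry, and do not show that an optimum equals a softmax code point by point. For fixed $r\ge4$, the factor $\chi_r$ could be replaced by one if $\theta_{r-1}=\alpha_{r-1}$, which we have not proved. Finally, gradient flow need not reach a global optimum.

## A Proofs

**Notation.** We assume $p\le1/4$ throughout. Let $Z=U\Sigma V^\top$ be optimal of rank $R$, and put $F=\|Z\|_p^p$ and $s_k=\sigma_k/K$. Let $w_i,h_i$ be the rows of $U\Sigma^{1/2},V\Sigma^{1/2}$. Then

$$
\langle h_i,w_i-w_j\rangle\ge1\quad(i\ne j),\qquad \frac1K\sum_iw_{ik}^2=\frac1K\sum_ih_{ik}^2=s_k.
$$

We call any family of pairs satisfying the first condition *feasible*. In dimension one each $w_i$ must be the strict maximum or minimum, so such a family has at most two members. Hence $R\ge2$.

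Let $B$ denote the unit ball, and $V_m$ its volume in $\mathbb R^m$. Put $c_m=(\alpha_mV_m)^{2/m}$. The optimal sphere packing density $\alpha_mV_m2^{-m/2}$ lies in $[2^{-m},1]$, so $c_m\in[1/2,2]$. By (2) and Lemma A.4(a), for every $r\ge2$,

$$
\|Z\|_p,\ \|Z_r^{\rm sh}\|_p,\ \|Z_r^{\rm sc}\|_p\ \le\ Kb_r,\qquad b_r:=\frac{r^{1/p-1}K^{2/(r-1)}}{c_{r-1}}. \tag{4}
$$

Note that $b_r^p=r^{1-p}e^{r_*/(r-1)}c_{r-1}^{-p}$.

**Parallel surfaces.** We use the following standard facts (Schneider, 2014, Chapter 2). Let $\Omega\subset\mathbb R^{m+1}$ be nonempty, compact and convex. Let $\pi$ be its nearest-point map, and put $\nu(\xi)=\xi-\pi(\xi)$. Both maps are 1-Lipschitz. The set $\mathcal M=\partial(\Omega+B)$ is a $C^1$ hypersurface with unit normal $\nu$. At almost every $\xi\in\mathcal M$, the differential of $\pi|_{\mathcal M}$ is a symmetric map $Q$ of $\nu(\xi)^\perp$ with $0\preceq Q\preceq I$. We write

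$$
J=\sqrt{\det Q\,\det(I-Q)}.
$$

### A.1 Proof of Theorem 3.1

If the theorem fails for some $\varepsilon$, there is a sequence of counterexamples with $K,L\to\infty$. Along a subsequence, $r_*$ is either bounded or tends to infinity. The first case contradicts part 2 of Theorem 3.2, and the second contradicts Theorem 3.3. ∎

### A.2 Proof of Theorem 3.2

It suffices to prove each assertion along a further subsequence of an arbitrary subsequence, so we pass to subsequences freely. We have $p\to0$ and may assume $r_*\to x\in[0,\infty)$.

**Step 1: all nonzero singular values are comparable.** Taking $r=2$ in (4) gives $F=O(1)$. By Lemma A.1, $\sigma_R$ is bounded below, so $R\le F/\sigma_R^p$ is bounded. Assume $R=m+1$ is constant.

Let $g=(s_1\cdots s_R)^{1/R}$. The AM–GM inequality gives $R^{1/p}Kg\le\|Z\|_p\le Kb_R$, so $g\le K^{2/m}$. Since also $s_k\ge c/K$, we may assume that $\log s_k/\log K$ converges to a finite limit $\beta_k$.

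By Markov's inequality, at least half the classes satisfy $\sum_k(w_{ik}^2+h_{ik}^2)/s_k\le4R$. Apply Lemma A.2 to them, with $\eta=1/2$ and $a_k=\max(4,2Rs_k)$. Its first bound gives

$$
\sum_{k\ge2}\max(\beta_k,0)\ge2.
$$

Let $j$ be the number of positive $\beta_k$. Then $j\ge2$, and the mean of $\beta_1,\dots,\beta_j$ is at least $2/(j-1)$, because $\beta_1$ is the largest. By convexity and (4),

$$
je^{x/(j-1)}+\sum_{k>j}e^{x\beta_k/2}\le\lim\sum_ks_k^p\le\lim b_j^p=je^{x/(j-1)}.
$$

Hence $j=R$, and every $s_k$ tends to infinity. The second bound of Lemma A.2 now gives

$$
K\le Cg^{m/2}(g/s_1)^{1/4}\le CK(g/s_1)^{1/4}.
$$

So $s_1=O(g)$, and therefore $\sigma_1/\sigma_R=O(1)$.

**Step 2: a limiting convex body.** Put $\delta=1/(Rg)\to0$ and $D_K=\Sigma/(Kg)$. By Step 1 we may assume $D_K\to D\succ0$, with $\det D=1$. Feasibility reads $\langle D_Kv_i,u_i-u_j\rangle\ge\delta$. By AM–GM, (2) and Lemma A.4(b),

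$$
R^{1/p-1}K/\delta\le\|Z\|_p\le\|Z_R^{\rm sh}\|_p\le(1+o(1))R^{1/p-1}K/\epsilon_R. \tag{5}
$$

In particular $\liminf K\delta^{m/2}\ge\theta_m\omega_m$. We will prove the reverse inequality and examine equality.

Define

$$
\psi_i=1+\tfrac m4\big(2-|u_i|^2-|v_i|^2\big),\qquad \mathcal I=\{i:\psi_i\ge-1\}.
$$

Then $\sum_i\psi_i=K$, and $|u_i|^2+|v_i|^2\le10$ on $\mathcal I$. By Blaschke selection, we may assume that $\Omega_K=\operatorname{conv}\{u_i:i\in\mathcal I\}$ converges to a compact convex set $\Omega$. The nearest-point maps $\pi_K$ then converge locally uniformly to $\pi$.

For $i\in\mathcal I$ put $\nu_i=D_Kv_i/|D_Kv_i|$ and $\xi_i=u_i+\nu_i$. For $j\ne i$,

$$
\langle\nu_i,u_i-u_j\rangle\ge\delta\,|D_K^{-1}\nu_i|/|v_i|. \tag{6}
$$

So $\nu_i$ is an outer normal of $\Omega_K$ at $u_i$, and $\pi_K(\xi_i)=u_i$. The points $\xi_i$ approach $\mathcal M=\partial(\Omega+B)$ uniformly. Let $\mu_K$ be the measure that puts mass $\delta^{m/2}$ at each point $(\xi_i,|v_i|)$, $i\in\mathcal I$.

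Fix $\xi_0\in\mathcal M$. Write $u_0=\pi(\xi_0)$ and $\nu_0=\nu(\xi_0)$, and let $P$ be the projection onto $\nu_0^\perp\cong\mathbb R^m$. Fix $t\le1/4$. For large $K$, the indices with $|\xi_i-\xi_0|\le t$ satisfy $|u_i-u_0|\le2t$ and $|\nu_i-\nu_0|\le2t$. Thus $\langle\nu_i,\nu_0\rangle\in[7/8,1]$.

For these indices and any positive definite $A$ on $\nu_0^\perp$, put

$$
\tilde\nu_i=\frac{\nu_i}{\langle\nu_i,\nu_0\rangle},\qquad x_i=\tfrac12\big(AP(u_i-u_0)+A^{-1}(\tilde\nu_i-\nu_0)\big).
$$

We have $\tilde\nu_i-\tilde\nu_j\in\nu_0^\perp$. The inequality $|a+b|^2\ge4\langle a,b\rangle$ and (6) therefore give

$$
|x_i-x_j|^2\ge\langle\tilde\nu_i-\tilde\nu_j,u_i-u_j\rangle\ge\delta\left(\frac{|D_K^{-1}\nu_i|}{|v_i|}+\frac{|D_K^{-1}\nu_j|}{|v_j|}\right). \tag{7}
$$

With $A=I$, the $x_i$ lie in a ball of radius $3t$ and are $c\sqrt\delta$-separated. So for large $K$ there are at most $Ct^m\delta^{-m/2}$ of them, with $C$ independent of $\xi_0$ and $t$.

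It follows that the $\mu_K$ have bounded mass. A subsequence converges weakly to a measure whose first marginal has a bounded density $f$ on $\mathcal M$. Write the limit as $f(\xi)\,d\xi\,\kappa_\xi(d\lambda)$ with probability measures $\kappa_\xi$, and put $\Lambda(\xi)^2=\int\lambda^2\,d\kappa_\xi$.

**Step 3: the local density.** We claim that almost everywhere on $\mathcal M$,

$$
f\le\theta_m\,J\,\Lambda^{m/2}\,|D^{-1}\nu|^{-m/2}. \tag{8}
$$

Let $\xi_0$ be a Lebesgue point of $f$ and $f\Lambda^2$ at which $Q$ exists and $f(\xi_0)>0$. Take $A$ commuting with $Q$, and put

$$
S=\tfrac12\big(AQ+A^{-1}(I-Q)\big)\succ0,
$$

$$
O_t=\{\xi:\ SP(\xi-\xi_0)\in(-t,t)^m,\ |\langle\xi-\xi_0,\nu_0\rangle|<t\}.
$$

Below, $o_t(1)$ refers to $t\to0$ after $K\to\infty$. We omit the countably many $t$ for which $\partial O_t$ has positive limiting mass. The area of $\mathcal M\cap O_t$ is $(1+o_t(1))(2t)^m/\det S$.

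Replacing $(u_i,\nu_i)$ by $(\pi(\xi),\nu(\xi))$ in the formula for $x_i$ defines a map on $\mathcal M$ near $\xi_0$. Its differential at $\xi_0$ is $S$. Hence the $x_i$ with $\xi_i\in O_t$ lie in a cube of side $2t(1+o_t(1))$.

Let $\Lambda_{K,t}$ be the root mean square of the corresponding $|v_i|$. By (7), a dilation turns these points into a weighted packing with weights $|v_i|/\Lambda_{K,t}$, in a cube of side

$$
2t(1+o_t(1))\sqrt{\frac{\Lambda_{K,t}}{\delta\,|D^{-1}\nu_0|}}.
$$

For each $\eta>0$ we have $N_m(\ell)\le(\theta_m+\eta)\ell^m+C_\eta$ for all $\ell$. Multiply this bound by $\delta^{m/2}$ and let $K\to\infty$. Then divide by $(2t)^m$ and let $t\to0$ and $\eta\to0$. This gives

$$
f(\xi_0)/\det S\le\theta_m\Lambda(\xi_0)^{m/2}|D^{-1}\nu_0|^{-m/2}.
$$

Optimizing $A$ on each eigenspace of $Q$ gives $\inf_A\det S=J$, which proves (8).

For $m\le2$, we can instead use the weights $|v_i|$ and Lemma A.3(b). The same argument gives, almost everywhere and for every rational $\eta>0$,

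$$
f\cdot\Big(\int\max(\lambda,\eta)^{-1/2}\,d\kappa_\xi\Big)^m\le\theta_m\,J\,|D^{-1}\nu|^{-m/2}. \tag{9}
$$

**Step 4: the sharp bound.** We have

$$
K\delta^{m/2}+\delta^{m/2}\sum_{i\notin\mathcal I}|\psi_i|=\delta^{m/2}\sum_{i\in\mathcal I}\psi_i\longrightarrow\int_{\mathcal M}f\Big(1+\tfrac m4(2-|\pi|^2-\Lambda^2)\Big).
$$

By $1+y\le e^y$ and (8), this limit is at most

$$
\theta_m\int_{\mathcal M}J\,e^{-m(|\pi|^2-1)/4}\,|D^{-1}\nu|^{-m/2}\,\big(\Lambda^2e^{1-\Lambda^2}\big)^{m/4}.
$$

The last factor is at most one. By Lemma A.5, the whole expression is at most $\theta_m\omega_m$. In view of (5), every inequality is an equality. We conclude that:

- $\delta/\epsilon_R\to1$ and $\frac1K\sum_{i\notin\mathcal I}|\psi_i|\to0$;
- $\Omega=B$ and $D=I$, so $J=2^{-m}$;
- $\Lambda=1$ and $f=2^{-m}\theta_m$ almost everywhere.

**Step 5: the three assertions.** Since $\delta/\epsilon_R\to1$, (5) gives the formula for $\gamma^*$ and the first inequality in (3). By (2) and Lemma A.4(b),

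$$
\gamma_L(Z_R^{\rm sc})\ge(1-o(1))(\alpha_m/\theta_m)^{2/m}\gamma^*.
$$

Lemma A.3 gives $(\alpha_m/\theta_m)^{2/m}\ge\chi_R$. This proves part 2.

For each fixed $r\ge2$, comparison with $Z_r^{\rm sh}$ gives

$$
R^{(L-1)/2}/\epsilon_R\le(1+o(1))\,r^{(L-1)/2}/\epsilon_r.
$$

Taking logarithms with $r=R+1$ gives $L\ge L_R-o(1)$. If $R\ge3$, taking $r=R-1$ gives $L\le L_{R-1}+o(1)$. The coefficients of $\log K$ in $L_r$ strictly decrease with $r$, and $R$ is bounded. The rest of part 1 follows.

For part 3, $D=I$ gives $\sigma_1/\sigma_R\to1$. Since $\Omega=B$, both $u_i$ and $v_i/|v_i|$ equal $\xi_i/2+o(1)$, uniformly on $\mathcal I$. Outside $\mathcal I$ we have $1+|u_i|^2+|v_i|^2\le C|\psi_i|$, so those classes are negligible in number and in mean square. The constancy of $f$ gives the uniform distribution.

If $m\le2$, then (9) gives $\int\lambda^{-1/2}d\kappa_\xi\le1=\int\lambda^2d\kappa_\xi$. But $4\lambda^{-1/2}+\lambda^2\ge5$, with equality only at $\lambda=1$. So $\kappa_\xi$ is the point mass at one, and $|v_i|\to1$ in mean square. ∎

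### A.3 Proof of Theorem 3.3

Here $p\to0$ and $r_*=2p\log K\to\infty$. All inequalities are meant far enough along the sequence.

Let $\hat r$ minimize $b_r$. Taking $r=\lceil r_*\rceil$ shows that $b_{\hat r}^p\le(e+o(1))r_*^{1-p}$. For any $r$, writing $y=r/r_*$, we have $b_r^p\ge2^{-p}r_*^{1-p}y^{1-p}e^{1/y}$. The function $ye^{1/y}$ has its unique minimum $e$ at $y=1$. Therefore

$$
b_r=O(b_{\hat r})\quad\Longrightarrow\quad r/r_*\to1. \tag{10}
$$

Put $t_k=r_*s_k$. By (4),

$$
\sum_kt_k^p\le3r_*. \tag{11}
$$

Fix $\eta\in(0,1/2]$. Let $j$ be the number of $k$ with $t_k\ge2\eta^{-2}$, and put $\tau=\sum_{k>j}t_k^p$. Both are at most $3r_*$. We call the first $j$ coordinates the *head* and the others the *tail*. In Steps 1 and 2, constants may depend on $\eta$.

**Step 1: removing the tail on a large set of classes.** Let $i$ be a uniformly random class. In the tail, $t_k$ and $t_k^{1/2}$ are both at most $Ct_k^p$. In particular $\mathbb E|h_i^{\rm tail}|^2\le C_1$.

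For $\zeta\in(0,1)$, round each tail coordinate $w_{ik}$ to a nearest multiple $q_{ik}\zeta/\sqrt{r_*}$ with $q_{ik}\in\mathbb Z$. The mean squared rounding error is at most

$$
\frac1{r_*}\sum_{k>j}\min(t_k,\zeta^2)\le3\zeta^{2-2p}\le3\zeta.
$$

Also $\mathbb Eq_{ik}^2\le4t_k/\zeta^2$.

By Gibbs' inequality, an integer random variable $q$ has entropy at most

$$
a\,\mathbb Eq^2+\log\sum_{l\in\mathbb Z}e^{-al^2}\le a\,\mathbb Eq^2+2/a
$$

for every $a>0$. Its entropy is thus at most $\sqrt{8\,\mathbb Eq^2}$. So the vector $q_i=(q_{ik})_{k>j}$ has entropy $H\le C\tau/\zeta$.

By Markov's inequality, with probability at least $\eta/2$,

$$
\sum_{k\le j}(w_{ik}^2+h_{ik}^2)/s_k\le2j(1+\eta). \tag{12}
$$

Each of the following fails with probability at most $\eta/8$, again by Markov's inequality:

- $|h_i^{\rm tail}|^2\le8C_1/\eta$;
- the squared rounding error is at most $24\zeta/\eta$;
- the value taken by $q_i$ has probability at least $e^{-8H/\eta}$.

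At most $e^{8H/\eta}$ values satisfy the last condition. Choose $\zeta$ so that $2\sqrt{8C_1/\eta}\sqrt{24\zeta/\eta}\le\eta$. We obtain a set $\mathcal J$ of classes that satisfy all four conditions and share one value of $q_i$, with

$$
|\mathcal J|\ge(\eta/8)e^{-C\tau}K.
$$

Within $\mathcal J$, the tail contributes at most $\eta$ to any margin. The heads, multiplied by $(1-\eta)^{-1/2}$, therefore form a feasible family. Since $\tau=o(\log K)$, we have $|\mathcal J|\to\infty$, and so $j\ge2$.

**Step 2: the margin.** By (12), Lemma A.2 applies to this family with any nonincreasing

$$
a_k\ge\max\Big(\eta^{-2},\ \frac{1+\eta}{1-\eta}\,js_k\Big).
$$

First take $a_k=9t_k$. By (11), the geometric mean of $t_1,\dots,t_j$ is at most $(3r_*/j)^{1/p}$. Taking logarithms in the lemma and multiplying by $2p$ gives

$$
r_*\le O(pr_*)+j\log(3r_*/j).
$$

Since $y\log(3/y)<0.9$ for $0<y\le1/2$, it follows that $j\ge r_*/2$.

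We may now take $a_k=\frac{1+\eta}{1-\eta}js_k$. Let $g$ be the geometric mean of $s_1,\dots,s_j$. Raising the second bound of Lemma A.2 to the power $2/(j-1)$ gives

$$
jg\ge(\phi_\eta-o(1))\,e^{-C\tau/r_*}\,\frac{K^{2/(j-1)}}{c_{j-1}},\qquad \phi_\eta=\frac{1-\eta}{(1+\eta)(1+3\eta)^2}.
$$

By AM–GM and (11),

$$
\|Z\|_p/K\ge j^{1/p}g\Big(1+\frac\tau{3r_*}\Big)^{1/p}\ge j^{1/p}g\,e^{\tau/(6pr_*)}.
$$

As $p\to0$, these bounds and (4) combine to give

$$
b_j\ge b_{\hat r}\ge\|Z\|_p/K\ge(\phi_\eta-o(1))\,b_j\,e^{\tau/(7pr_*)}. \tag{13}
$$

Since $\phi_\eta\to1$ as $\eta\to0$, we get $\|Z\|_p=(1-o(1))Kb_{\hat r}$. By (4) and (10), this proves the margin assertion with $r=\hat r$.

From now on fix $\eta=1/2$. By (10) and (13), $j=(1+o(1))r_*$ and $\tau=o(r_*)$. It remains to show that the tail contains only $o(r_*)$ nonzero singular values.

**Step 3: a comparison that replaces classes.** Assign to class $i$ the cost

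$$
e_i=\frac p2\sum_{k\le R}\sigma_k^{p-1}(w_{ik}^2+h_{ik}^2).
$$

The mean cost is $\bar e=pF/K$. For $q\le R$, let $e_i^{(q)}\le e_i$ be the same sum restricted to $k\le q$.

Delete the coordinates after $q$ and a set $\mathcal B$ of $b$ classes. Suppose the remaining classes are feasible after each $h_i$ is multiplied by some $\lambda_i\ge1$. Duplicate a set $\mathcal B'$ of $b$ remaining classes. Append to both $w_i$ and $h_i$ a coordinate $z_i$, equal to $\pm2^{-1/2}$ on the two copies of a duplicated class and zero otherwise.

The new coordinate adds $z_i(z_i-z_{i'})\ge0$ to each margin, and adds one between two copies. So we again have $K$ feasible classes.

The new logit matrix is a sum of $q+1$ rank-one matrices, one per coordinate, and the last has norm $b$. The function $\|\cdot\|_p^p$ is subadditive for $p\le1$ (McCarthy, 1967). For $k\le q$, bound the term whose two factors have norms $a$ and $a'$ by

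$$
(aa')^p\le\sigma_k^p+p\sigma_k^{p-1}\Big(\frac{a^2+a'^2}2-\sigma_k\Big).
$$

Optimality of $Z$ then gives

$$
\sum_{k>q}\sigma_k^p\le b^p+\sum_{i\notin\mathcal B}(\lambda_i^2-1)e_i^{(q)}+\sum_{i\in\mathcal B'}\lambda_i^2e_i^{(q)}-\sum_{i\in\mathcal B}e_i^{(q)}. \tag{14}
$$

We apply this twice. First take $q=R$ and $\lambda_i=1$. For $b\le K/2$, let $\mathcal B$ be the $b$ most expensive classes and $\mathcal B'$ the $b$ cheapest. Then the $b$-th largest cost satisfies $e_{(b)}\le b^{p-1}+\bar e$. For $b>K/2$ it is at most $2\bar e$. Hence for all $b$,

$$
e_{(b)}\le b^{p-1}+2\bar e. \tag{15}
$$

Next take $q<R$. Put $T=\sum_{k>q}\sigma_k$ and $X=2T/p^2$, and suppose $X\le K/4$. Let $y_i$ be the norm of the deleted part of $(w_i,h_i)$, so that $\sum_iy_i^2=2T$. Take $\mathcal B=\{i:y_i>p\}$, so that $b\le X$.

Among the remaining classes, the margins of class $i$ drop by at most $2py_i$. We can therefore take $\lambda_i=(1-2py_i)^{-1}$, for which $\lambda_i^2-1\le8py_i\le1$. At least $K/4$ remaining classes have cost at most $2\bar e$, and we choose $\mathcal B'$ among them.

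The $l$-th largest remaining $y_i$ is at most $p\min(1,\sqrt{X/l})$. By (15), Cauchy–Schwarz and the rearrangement inequality,

$$
\sum_{i\notin\mathcal B}y_ie_i\le2\bar e\sqrt{2KT}+p\int_0^\infty\min\big(1,\sqrt{X/l}\big)\,l^{p-1}\,dl\le2p\bar e\sqrt{KX}+2X^p.
$$

Substituting in (14), and using $16p^2\le1$ and $4X\le2\sqrt{KX}$, gives

$$
\sum_{k>q}\sigma_k^p\le(1+16p)X^p+3\bar e\sqrt{KX}=(1+16p)X^p+3F\sqrt{2T/K}. \tag{16}
$$

**Step 4: counting the tail.** At most $2\tau=o(r_*)$ tail indices have $t_k^p>1/2$.

Suppose $t=t_{q+1}$ satisfies $t^p\le1/2$, and put $M=\sum_{k>q}(t_k/t)^p$. Then $T/K\le tM/r_*$. By (11),

$$
X/K\le6t^{1-p}/p^2\le12\cdot2^{-1/p}/p^2\le1/4,
$$

so (16) applies. Dividing it by $\sigma_{q+1}^p$ and using (11) gives

$$
M\le(1+16p)(2/p^2)^pM^p+13\sqrt{r_*t^{1-2p}M}.
$$

Fix $\beta\in(0,1/2)$. The coefficient of $M^p$ tends to one, and $M^p\le1+pM$. The last term is at most $\beta M/4+C_\beta r_*t^{1/2}$. Hence, uniformly in $q$,

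$$
M\le1+\beta+C_\beta r_*t^{1/2}. \tag{17}
$$

For $l\ge0$, let $N_l$ count the indices with $t_k^p\in(\beta^{l+1}/2,\beta^l/2]$. If this block is nonempty and begins at $q+1$, then $M\ge1+(N_l-1)\beta$. So (17) gives

$$
N_l\le2+C_\beta r_*(\beta^l/2)^{1/(2p)}.
$$

The second terms sum over $l$ to $o(r_*)$.

The simplex matrix $I-\frac1K1_K1_K^\top$ is feasible, so $F\le K$. Lemma A.1 then gives $t_k\ge K^{-4}$, that is, $t_k^p\ge e^{-2r_*}$. So at most $1+2r_*/\log(1/\beta)$ blocks are nonempty. Therefore

$$
\limsup\frac{R-j}{r_*}\le\frac4{\log(1/\beta)}.
$$

Letting $\beta\to0$ proves $R=(1+o(1))r_*$. ∎

### A.4 Supporting Lemmas

**Lemma A.1.** An optimal $Z$ satisfies $\sigma_R\ge\min\{1/2,(2F)^{-2}\}$.

*Proof.* Suppose $\sigma=\sigma_R<1/2$. Deleting this singular value lowers each margin by at most $2\sigma$, and dividing by $1-2\sigma$ restores feasibility. Hence

$$
F-\sigma^p\ge(1-2\sigma)^pF\ge(1-2\sigma)F.
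$$

This gives $\sigma^{1/2}\ge\sigma^{1-p}\ge1/(2F)$. ∎

**Lemma A.2 (Counting).** Let $r=m+1\ge2$, $\eta\in(0,1/2]$ and $a_1\ge\dots\ge a_r\ge\eta^{-2}$. Let $G$ be the geometric mean of the $a_k$. Suppose $N$ feasible pairs in $\mathbb R^r\times\mathbb R^r$ each satisfy $\sum_k(w_{ik}^2+h_{ik}^2)/a_k\le2$. Then

$$
\begin{aligned}
N&\le C_\eta r^2\Big(1+\log\frac{a_1}{a_r}\Big)(1+3\eta)^mc_m^{m/2}(a_2\cdots a_r)^{1/2}\\
&\le4C_\eta r^3(1+3\eta)^m(c_mG)^{m/2}(G/a_1)^{1/4},
\end{aligned}
$$

where $C_\eta\geq1$ depends only on $\eta$.

*Proof.* We first bound the size of a finite $\sqrt2$-separated set $X\subset\mathbb R^m$. Put $v=\operatorname{vol}(X+\sqrt2B)$. On a cubical torus of large volume $V$, place $\lfloor V/v\rfloor$ independent uniform translates of $X$. Delete every point within $\sqrt2$ of another translate. The survivors are $\sqrt2$-separated, and their expected number is $(1+o(1))V|X|/(ev)$. Hence

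$$
|X|\le e\,\alpha_m\operatorname{vol}(X+\sqrt2B). \tag{18}
$$

We may assume $N\ge2$, so every $h_i\ne0$. Replace $(w_{ik},h_{ik})$ by $(w_{ik}/\sqrt{a_k},\sqrt{a_k}\,h_{ik})$. This preserves feasibility, and the hypothesis becomes $\sum_k(w_{ik}^2+h_{ik}^2/a_k^2)\le2$. In particular $\|h_i\|_\infty\le\sqrt2a_1$.

Put $t_0=\eta a_r/\sqrt r$. Multiply each $h_i$ by the least factor $\ge1$ that puts $\|h_i\|_\infty$ in $\{t_0(1+\eta)^l:l\ge0\}$. Feasibility persists. Either the factor is at most $1+\eta$, or the new norm is $t_0$. In both cases

$$
\sum_k(w_{ik}^2+h_{ik}^2/a_k^2)\le2(1+\eta)^2.
$$

Group the pairs by the level $l$, a coordinate $k_0$ attaining $\|h_i\|_\infty$, and the sign of $h_{ik_0}$. There are at most $C_\eta r^2(1+\log(a_1/a_r))$ groups. Within a group $h_{ik_0}$ is constant, so adding two margin inequalities gives

$$
\sum_{k\ne k_0}(h_{ik}-h_{jk})(w_{ik}-w_{jk})\ge2.
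$$

For $k\ne k_0$ set $a'_k=a_k$, except that $a'_1=a_{k_0}$ when $k_0\ne1$. These $m$ numbers are $a_2,\dots,a_r$ in some order. Because $|h_{i1}|\le|h_{ik_0}|$, we still have

$$
\sum_{k\ne k_0}\big(w_{ik}^2+h_{ik}^2/a_k'^2\big)\le2(1+\eta)^2.
$$

Define $x_i\in\mathbb R^m$ by $x_{ik}=\frac12\big(\sqrt{a'_k}\,w_{ik}+h_{ik}/\sqrt{a'_k}\big)$. By the last two displays, these points are $\sqrt2$-separated and lie in $(1+\eta)E$, where $E$ is the ellipsoid with semi-axes $\sqrt{a'_k}$. Since $\sqrt2B\subset2\eta E$, (18) bounds the size of the group by

$$
e(1+3\eta)^mc_m^{m/2}(a_2\cdots a_r)^{1/2}.
$$

This proves the first bound.

For the second, put $y=a_1/G\ge1$. Then $a_1/a_r\le y^r$, $a_2\cdots a_r=G^m/y$, and $1+\log y\le4y^{1/4}$. ∎

**Lemma A.3 (Weighted packings).**

(a) $\alpha_m\le\theta_m\le(1+4/m)^{m/4}\alpha_m$.

(b) If $m\le2$, every weighted packing of $N$ points in $[0,\ell]^m$ satisfies, for all $\eta>0$,

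$$
N\Big(\frac1N\sum_i\max(\lambda_i,\eta)^{-1/2}\Big)^m\le\alpha_m\big(\ell+\sqrt{2/\eta}\big)^m.
$$

In particular $\theta_m=\alpha_m$ for $m\le2$.

*Proof.* (a) Unit weights give the lower bound. For the upper bound, order the weights increasingly. The first $k$ points are $\sqrt{2/\lambda_k}$-separated, so for every $\eta>0$,

$$
k\le(\alpha_m+\eta)\ell^m\lambda_k^{m/2}+C_{m,\eta}.
$$

Solve for $\lambda_k^2$ and average over $k$. As $N\to\infty$,

$$
1\ge\frac{1-o(1)}{1+4/m}\Big(\frac N{(\alpha_m+\eta)\ell^m}\Big)^{4/m}.
$$

Letting $\eta\to0$ gives the claim.

(b) Put $\varrho_i=(2\max(\lambda_i,\eta))^{-1/2}$. Since $(\varrho_i+\varrho_j)^2\le1/\lambda_i+1/\lambda_j$, the balls with centres $x_i$ and radii $\varrho_i$ have disjoint interiors. They lie in a cube of side $\ell'=\ell+\sqrt{2/\eta}$. For $m=1$, the claim is $2\sum_i\varrho_i\le\ell'$.

For $m=2$, the power diagram cuts the square into convex polygons, each containing its disc. By Euler's formula their numbers of sides $k_i$ average at most six. A convex $k$-gon containing a disc of radius $\varrho$ has area at least $\varrho^2k\tan(\pi/k)$.

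The function $k\mapsto\cot(\pi/k)/k$ is increasing and concave on $[3,\infty)$, because $1-x\cot x$ has nonnegative Taylor coefficients. By Cauchy–Schwarz and Jensen's inequality,

$$
\Big(\sum_i\varrho_i\Big)^2\le\ell'^2\sum_i\frac{\cot(\pi/k_i)}{k_i}\le\frac{\ell'^2N}{\sqrt{12}},
$$

which is the claim.

If the weights have mean square at most one, Jensen's inequality shows that the average in (b) is at least $(1+\eta^2)^{-1/4}$. Letting $\ell\to\infty$ and then $\eta\to0$ gives $\theta_m\le\alpha_m$. ∎

**Lemma A.4 (Constructions).** Let $r=m+1\ge2$.

(a) For all $K$, $\rho_r\ge c_mK^{-2/m}$.

(b) For fixed $r$ and $K\to\infty$,

$$
\rho_r\ge(1-o(1))(\alpha_m\omega_m/K)^{2/m},\qquad \|Z_r^{\rm sh}\|_1\le(1+o(1))K/\epsilon_r.
$$

*Proof.* Unit vectors with $|u_i-u_j|^2\ge2\varepsilon$ satisfy $\langle u_i,u_i-u_j\rangle\ge\varepsilon$. Any $K$ such vectors show that $\rho_r\ge\varepsilon$.

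(a) By averaging over translates, a ball of radius $\varrho$ in $\mathbb R^m$ holds at least $\alpha_mV_m\varrho^m$ points that are $\sqrt2$-separated. Take $\varrho^2=K^{2/m}/c_m$. The classical lift of these points to the hemisphere of radius $\varrho$ does not decrease distances. Dividing by $\varrho$ gives the claim.

(b) Fix a small $\eta>0$, and choose $\ell$ with $N_m(\ell)\ge(1-\eta)\theta_m(\ell+\sqrt{2/\eta})^m$. In an extremal packing, raise every weight to at least $\eta$. The mean square weight is now at most $1+\eta^2$. Repeating this block with gaps $\sqrt{2/\eta}$ gives a periodic weighted packing.

By Vitali's covering theorem, $S^m$ contains finitely many disjoint compact patches that are lifts of cubes from tangent planes, with the cubes having total volume at least $(1-\eta)\omega_m$. Fill these cubes with complete blocks scaled by $\sqrt\varepsilon$, and lift. For small $\varepsilon$ this yields at least $(1-\eta)^3\theta_m\omega_m\varepsilon^{-m/2}$ unit vectors with

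$$
|u_i-u_j|^2\ge\varepsilon(1/\lambda_i+1/\lambda_j).
$$

Take $\varepsilon=(1-\eta)^{6/m}\epsilon_r$, and keep the $K$ points with the smallest weights. Define

$$
\varrho_i=1+\frac\varepsilon{2\lambda_i},\qquad w_i=\varrho_iu_i,\qquad h_i=\frac{\lambda_i}\varepsilon u_i.
$$

These pairs are feasible, since

$$
\langle u_i,w_i-w_j\rangle=\varrho_i-\varrho_j+\tfrac12\varrho_j|u_i-u_j|^2\ge\varepsilon/\lambda_i.
$$

The nuclear norm of their logit matrix is at most

$$
\Big(\sum_i|w_i|^2\sum_i|h_i|^2\Big)^{1/2}\le\Big(1+\frac\varepsilon{2\eta}\Big)\sqrt{1+\eta^2}\,\frac K\varepsilon.
$$

Let $K\to\infty$ and then $\eta\to0$. The same placement of points with unit weights gives the bound on $\rho_r$. ∎

**Lemma A.5 (A weighted affine isoperimetric inequality).** Let $r=m+1\geq2$, let $\Omega\subset\mathbb R^r$ be nonempty, compact and convex, and let $D\succ0$ have determinant one. Then

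$$
\int_{\mathcal M}J\,e^{-m(|\pi|^2-1)/4}\,|D^{-1}\nu|^{-m/2}\le\omega_m.
$$

Equality requires $\Omega=B$ and $D=I$.

*Proof.* Suppose first that $\Omega$ lies in a hyperplane with unit normal $a$. Wherever $\det Q\ne0$ we then have $\nu=\pm a$. On that set $\det(I-Q)=0$ almost everywhere, by the area formula for $\nu$. So the integral vanishes.

Otherwise, choose $o$ in the interior of $\Omega$ to minimize

$$
\log\operatorname{vol}\big((\Omega-o)^\circ\big)+\tfrac12m(r+1)|o|^2.
$$

A minimizer exists because the polar volume diverges at the boundary. Let $\varphi$ and $\varrho$ be the support and radial functions of $\Omega-o$, and put $\mathcal P=(\Omega-o)^\circ$.

The gradient of $\operatorname{vol}\mathcal P=\frac1r\int_{S^m}\varphi^{-r}$ with respect to $o$ is $(r+1)\int_{\mathcal P}y\,dy$. So the centroid of $\mathcal P$ is $-mo$. The polar of $\mathcal P+mo$ has radial function

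$$
\tilde\varrho(u)=\frac{\varrho(u)}{1+m\varrho(u)\langle o,u\rangle}>0.
$$

The Blaschke–Santaló inequality states that $\operatorname{vol}(\mathcal K)\operatorname{vol}(\mathcal K^\circ)\le\operatorname{vol}(B)^2$ for a convex body $\mathcal K$ with centroid at the origin (Schneider, 2014, Chapter 10). Applied to $\mathcal P+mo$, with $\mathbb E$ the average over $S^m$, it gives

$$
\mathbb E\varphi^{-r}\cdot\mathbb E\tilde\varrho^{\,r}\le1. \tag{19}
$$

Put $\Gamma(w)=e^{-m(|w|^2-1)/2}$. By Cauchy–Schwarz, the square of the integral in the lemma is at most

$$
\int_{\mathcal M}\Gamma(\pi)\,\varphi(\nu)\det Q\ \cdot\int_{\mathcal M}\frac{|D^{-1}\nu|^{-m}}{\varphi(\nu)}\det(I-Q).
$$

Almost every point of $\partial\Omega$ has a single preimage under $\pi|_{\mathcal M}$, and almost every point of $S^m$ has a single preimage under $\nu|_{\mathcal M}$. By the area formula and polar coordinates about $o$, the product equals

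$$
\omega_m^2\ \mathbb E\big[\Gamma(o+\varrho u)\varrho^r\big]\ \mathbb E\big[|D^{-1}u|^{-m}\varphi^{-1}\big].
$$

For the first average, use $\varrho^2\le e^{\varrho^2-1}$ and $e^{-y}\le1/(1+y)$ for $y>-1$:

$$
\Gamma(o+\varrho u)\varrho^r=e^{-m|o|^2/2}\big(\varrho^2e^{1-\varrho^2}\big)^{m/2}\,\varrho\,e^{-m\varrho\langle o,u\rangle}\le\tilde\varrho(u). \tag{20}
$$

So the first average is at most $(\mathbb E\tilde\varrho^{\,r})^{1/r}$.

For the second, $\mathbb E|D^{-1}u|^{-r}=\det D=1$. Hölder's inequality bounds it by $(\mathbb E\varphi^{-r})^{1/r}$. The inequality now follows from (19).

Equality in (20) forces $o=0$ and $\varrho\equiv1$, so $\Omega=B$ and $\varphi\equiv1$. Equality in Hölder's inequality then makes $|D^{-1}u|$ constant on $S^m$, so $D=I$. ∎
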